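# A Short Proof of the BLISS Regret Bound for Budget Limited Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Han, Zhang and Luo proposed BLISS, an online learning algorithm that recruits crowdsensing participants under a budget. Their main theorem bounds its regret by a logarithm of the budget. We give a short proof of this theorem for the same algorithm, with the same leading term and a smaller additive constant. The setting is theirs: costs are known and positive, sensing values lie in $[0,1]$ and are i.i.d. over time, and the budget covers the initial slot. The proof discards a fixed number of early engagements of every participant and shows that each remaining slot is optimal unless a confidence interval fails. This holds on every sample path, so the auxiliary counters and all conditioning on the length of the run disappear. The only outside result used is Hoeffding's inequality. We also show by an example that the conditional estimate in the original argument is false as stated.**

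## I. Introduction

In mobile crowdsensing, the owner of a task pays members of the public to collect data. The quality of a participant's data is random and is seen only after that participant has been hired. One budget must therefore pay both for finding good participants and for using them.

Han, Zhang and Luo [1] formulated this problem and proposed the BLISS algorithm. In each time slot it hires the feasible group with the best optimistic ratio of revenue to cost. Their main result [1, Theorem 4] is an explicit regret bound that is logarithmic in the budget. Its proof conditions on the random number $N$ of slots, bounds the conditional probability of a mistake, and distributes the mistakes over recursively defined counters. It then recombines them through nested expectations.

We show that these devices can be dropped. Under the assumptions of Sec. II, the contributions are as follows.

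- We prove the regret bound from one deterministic count and one application of Hoeffding's inequality. The constant $\pi^4/45$ improves to $2/3$.
- We verify the selection subroutine by following its sort at a single parameter value, where [1] follows it over an interval. No lemma of [1] is assumed.
- We give a two-participant counterexample to the conditional bound [1, Lemma 3]. Removing the conditioning thus also closes a gap in the original proof.

The individual tools are standard and are credited in Sec. V. Our contribution is the shorter route to this theorem. The hardness, running time and lower bound statements of [1] are separate results and are not treated here.

Sec. II fixes the model and Sec. III recalls the algorithm. Sec. IV presents the analysis, Sec. V compares it with earlier work, and Sec. VI concludes. Complete proofs are in the Appendix.

## II. Modeling and Problem Formulation

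### A. Models and Assumptions

There are $d$ participants. Participant $i$ has a known weight $\omega_i\ge0$ and a known cost $p_i>0$ per slot. If selected in slot $r$, it reveals a sensing value $X_{i,r}\in[0,1]$ and earns the owner $\omega_iX_{i,r}$. The law of $X_{i,r}$ does not depend on $r$, and its mean $\tau_i$ is unknown. The vectors $(X_{1,r},\dots,X_{d,r})$ are independent across slots. Values within one slot may be dependent.

Fix $1\le m\le d$. A *Feasible Sensing Engagement* (FSE) is a set $S$ of at least $m$ participants, and $\mathcal V$ is the family of FSEs. The cost of $S$ and its *Revenue-Cost Ratio* (RCR) under a vector $\mathbf x$ are

$$p(S)=\sum_{i\in S}p_i,\qquad \rho(S,\mathbf x)=\frac{\sum_{i\in S}\omega_ix_i}{p(S)}.$$

Let $p_{min}$ and $p_{max}$ be the least and greatest costs of an FSE. The budget $G$ satisfies $G\ge p_{max}$. This is implicit in [1], since BLISS begins by hiring everyone.

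### B. Problem Formulation

A policy $\Phi$ selects FSEs $S_1,\dots,S_N$ of total cost at most $G$, basing each decision on earlier slots only. The values in slot $r$ are independent of the decision for that slot, so the expected revenue is

$$R_G(\Phi)=\mathbb E\sum_{r=1}^N p(S_r)\,\rho(S_r,\boldsymbol\tau).\tag{1}$$

The *regret* is $R_G(\Phi^*)-R_G(\Phi)$, where $\Phi^*$ is an optimal policy that knows $\boldsymbol\tau$. Put

$$\eta^*=\max_{S\in\mathcal V}\rho(S,\boldsymbol\tau),\qquad \Delta(S)=\eta^*-\rho(S,\boldsymbol\tau),\qquad \beta=\max_{S\in\mathcal V}\frac{\sum_{i\in S}\omega_i}{p(S)}.$$

An FSE is *suboptimal* if $\Delta(S)>0$. When such FSEs exist, $\beta$ is positive, and $\gamma$ and $\xi$ denote the smallest and largest positive values of $\Delta$. The parameters $\eta^*,\beta,\gamma,\xi$ are those of [1].

## III. BLISS Online Learning Algorithm

We restate the two algorithms of [1] in our notation. Let $k_{i,r}$ count the selections of $i$ in slots $1,\dots,r$. Let $\hat\tau_{i,k}$ be the average of the first $k$ values observed from $i$, and let

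$$q(r,k)=\sqrt{\frac{5\ln r}{2k}}.$$

**Algorithm 1 (BLISS).** Select all participants in slot 1. Then, for $r=2,3,\dots$:

1. For each $i$, set $\bar\lambda_{i,r}=\hat\tau_{i,k}+q(r,k)$ with $k=k_{i,r-1}$.
2. Obtain an FSE $S_r$ from Algorithm 2.
3. If $p(S_r)$ exceeds the remaining budget, stop with $N=r-1$. Otherwise hire $S_r$.

For the subroutine, write $c_i=\omega_i\bar\lambda_{i,r}\ge0$ and

$$g(S,x)=\sum_{i\in S}(c_i-xp_i)=p(S)\big(\rho(S,\bar{\boldsymbol\lambda}_r)-x\big).\tag{2}$$

**Algorithm 2 (FSE selection).**

1. Set $[a,b]=[0,\sum_ic_i/p_{min}]$.
2. Bubble sort the participants, placing the winner of each comparison first. To compare two participants, name them $i,j$ so that $\delta=p_i-p_j\ge0$, and put $o=c_i-c_j$.
   - If $o\ge b\delta$, then $i$ wins.
   - Otherwise, if $o\le a\delta$, then $j$ wins.
   - Otherwise put $l=o/\delta$. If $\max_{S\in\mathcal V}g(S,l)>0$, then $j$ wins and $a\leftarrow l$. If not, $i$ wins and $b\leftarrow l$.
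3. Let $P_n$ consist of the first $n$ participants in the sorted list. Scan those $P_n$, $m\le n\le d$, whose RCR $s=\rho(P_n,\bar{\boldsymbol\lambda}_r)$ lies in $[a,b]$. Return the first one with $\max_{m\le t\le d}g(P_t,s)=0$.

## IV. Performance Analysis

We treat Algorithm 2 in Sec. IV-A and the regret in Sec. IV-B. Sec. IV-C is not needed for the regret bound.

### A. Optimality of the FSE Selection

Let $\theta$ be the largest RCR under $\bar{\boldsymbol\lambda}_r$. Algorithm 2 does not know $\theta$, but each of its comparisons agrees with the scores $c_i-\theta p_i$. This observation gives the following lemma.

***Lemma 1:*** Algorithm 2 returns an FSE maximizing $\rho(\cdot,\bar{\boldsymbol\lambda}_r)$.

### B. Regret Bound for BLISS

To define $\hat\tau_{i,k}$ for every $k$, imagine that all participants are observed for free in every slot after the algorithm stops. Call a slot $r\ge2$ *misleading* if

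$$|\hat\tau_{i,k}-\tau_i|>q(r,k)\quad\text{for some } i \text{ and some } 1\le k<r.$$

Let $M$ be the number of misleading slots. Let $D$ be the number of slots $r\le N$ in which $S_r$ is suboptimal.

The counters in [1] decide which participant to blame for each mistake. We avoid that decision by writing off the early engagements of every participant, whether or not they were mistakes. The leading term is unaffected.

***Lemma 2:*** Let $\boldsymbol\tau\in[0,1]^d$ be any vector for which a suboptimal FSE exists. For every sequence of sensing values,

$$D\le1+d\ell+M,\qquad\text{where }\ \ell=\frac{10\beta^2}{\gamma^2}\ln\frac{G}{p_{min}}.$$

This lemma involves no probability. It remains to take the expectation of $M$, for which we use Hoeffding's inequality [3]: if $Y_1,\dots,Y_k\in[0,1]$ are i.i.d. with mean $\mu$, then for $x>0$,

$$\Pr\Big\{\Big|\frac1k\sum_{j=1}^kY_j-\mu\Big|>x\Big\}\le2e^{-2kx^2}.\tag{3}$$

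***Theorem 1:*** Under the assumptions of Sec. II, if a suboptimal FSE exists, the regret of Algorithm 1 is at most

$$p_{max}\left(\eta^*+\xi+\frac{10\beta^2\xi d}{\gamma^2}\ln\frac{G}{p_{min}}+\frac{2\xi d}{3}\right).$$

If none exists, the regret is at most $p_{max}\eta^*$.

Since $2/3<\pi^4/45$, this contains [1, Theorem 4].

### C. On Conditioning on the Number of Slots

Lemma 3 of [1], with repeated FSEs counted with multiplicity as its application requires, asserts that

$$\mathbb E\{D\mid N\}\le1+\frac{10\beta^2}{\gamma^2}\,d\ln N+\frac{d\pi^4}{45}.\tag{4}$$

It rests on [1, Eq. (8)], which applies Hoeffding's inequality conditionally on $N$. However, $N$ depends on the sensing values, and a short run can reveal that the algorithm was misled into hiring expensive participants.

***Proposition 1:*** Let $d=2$, $m=1$, $\omega_1=\omega_2=1$, $p_1=1$ and $p_2=2$. Let $X_{1,r}$ be Bernoulli with mean $1/2$, and let $X_{2,r}=1/2$. For every $G\ge3$ there is an $n\le G$ with $\Pr\{N=n\}>0$ and

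$$\mathbb E\{D\mid N=n\}\ge G/4-2-1440\ln G.$$

Hence (4) fails on this instance for all large $G$.

## V. Related Work

Optimistic indices and their finite-time analysis go back to Auer *et al.* [4]. Separating a concentration event from a deterministic argument is now textbook practice [5]. Our chain (5) below is the usual optimism argument, in the form that Chen *et al.* [6] use for monotone, smooth rewards of sets.

The closest proof is that of [1]. Its device of incrementing the smallest counter in a suboptimal set appears in Gai *et al.* [7] and in [6], and was later used for budgeted multiple plays by Zhou and Tomlin [8]. Counting selections of under-sampled items directly, as we do, appears in Kveton *et al.* [9]. They treat linear rewards without a budget and use several sampling thresholds to obtain sharper bounds, which Wang and Chen [10] refine. For the BLISS bound a single threshold suffices. The authors of [1] also published a journal version [2]. We have not examined its proofs, and our comparisons and Proposition 1 concern [1] only.

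Comparing a budgeted policy with the best ratio of reward to cost is standard [11]–[13]. Letting the process continue after the budget is exhausted is a convention found in Flajolet and Jaillet [12]. The independence of adaptively collected samples is Doob's optional skipping principle, whose short proof we include. Algorithm 2 is an instance of Megiddo's parametric search [14] with Dinkelbach's sign test [15]. Viewing such a search as a run at the unknown optimum, as in Lemma 1, is Megiddo's idea.

## VI. Conclusion

The regret of BLISS comes from the unspent budget, the initial slot, the early engagements of each participant, and the misleading slots. The first three have deterministic bounds, and the last has expected size at most $2d/3$ when sensing values are bounded and i.i.d. over time. Adding these contributions proves the main theorem of Han, Zhang and Luo without counters or conditioning on the length of the run.

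## Appendix

***Proof of Lemma 1:*** Let $\theta=\max_{S\in\mathcal V}\rho(S,\bar{\boldsymbol\lambda}_r)$, and give participant $i$ the score $c_i-\theta p_i$. Initially $\theta\in[a,b]$. Suppose this holds before a comparison. The score of $i$ minus that of $j$ is $o-\theta\delta$, which is nonnegative in the first case and nonpositive in the second. In the third case $a\delta<o<b\delta$, so $\delta>0$ and the difference is $(l-\theta)\delta$. By (2), the test in that case asks exactly whether $l<\theta$. Thus $\theta$ stays in $[a,b]$ and the winner never has the smaller score. The final list therefore has nonincreasing scores.

An FSE with RCR $\theta$ has total score $0$. The prefix of the same size has total score at least $0$, so by (2) its RCR is also $\theta$. Hence $\max_{m\le t\le d}g(P_t,s)$ is positive for $s<\theta$ and zero for $s=\theta$. Since $\theta\in[a,b]$, the scan returns a prefix with RCR $\theta$. □

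***Proof of Lemma 2:*** Discard slot 1 and the misleading slots. For each participant, also discard the first $\lfloor\ell\rfloor$ slots after slot 1 in which it is selected, or all of them if there are fewer. At most $1+M+d\ell$ slots are discarded.

Let $r\le N$ be any other slot. It is not misleading, so $\tau_i\le\bar\lambda_{i,r}\le\tau_i+2q(r,k_{i,r-1})$ for every $i$. Each $i\in S_r$ has $k_{i,r-1}\ge1+\lfloor\ell\rfloor>\ell$. Together with $r\le G/p_{min}$, this gives $2q(r,k_{i,r-1})<\gamma/\beta$. By Lemma 1 and the definition of $\beta$,

$$\eta^*\le\max_{S\in\mathcal V}\rho(S,\bar{\boldsymbol\lambda}_r)=\rho(S_r,\bar{\boldsymbol\lambda}_r)<\rho(S_r,\boldsymbol\tau)+\gamma.\tag{5}$$

So $\Delta(S_r)<\gamma$, which forces $\Delta(S_r)=0$. □

***Proof of Theorem 1:*** By (1), no policy earns more than $\eta^*G$ in expectation. Algorithm 1 leaves less than $p_{max}$ unspent, so its regret is at most

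$$\eta^*G-\mathbb E\sum_{r=1}^Np(S_r)\big(\eta^*-\Delta(S_r)\big)\le p_{max}\Big(\eta^*+\mathbb E\sum_{r=1}^N\Delta(S_r)\Big).$$

This settles the case with no suboptimal FSE. Otherwise the last sum is at most $\xi D\le\xi(1+d\ell+M)$ by Lemma 2, and it suffices to show that $\mathbb EM\le2d/3$.

The successive observations of participant $i$ are i.i.d. with mean $\tau_i$. Indeed, whether its $j$-th observation occurs in slot $t$ is determined by earlier slots. On that event, the preceding observations are also determined by earlier slots, while the new one is $X_{i,t}$, which is independent of those slots.

By (3), each pair $(i,k)$ therefore makes slot $r$ misleading with probability at most $2e^{-2kq(r,k)^2}=2r^{-5}$. There are fewer than $dr$ such pairs, so

$$\mathbb EM\le2d\sum_{r\ge2}r^{-4}\le2d\int_1^\infty x^{-4}\,\mathrm dx=\frac{2d}{3}.\qquad\square$$

***Proof of Proposition 1:*** Let $n\le G$ be the length of the run in which participant 1 always yields $0$. That run reads at most $G$ values of participant 1, so $\Pr\{N=n\}\ge2^{-G}$.

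Apply Lemma 2 to this run with the vector $(0,1/2)$ in place of $\boldsymbol\tau$. No slot is then misleading. The FSEs $\{1\},\{2\},\{1,2\}$ have RCRs $0,1/4,1/6$, so the smallest gap is $1/12$, and $\beta=1$. Hence all but at most $1+2880\ln G$ slots select $\{2\}$, which costs 2. It follows that $n\le G/2+1+2880\ln G$.

Under the true means $(1/2,1/2)$, the only optimal FSE is $\{1\}$. It costs 1, and the others cost at most 3. Every run spends more than $G-3$, so every run of length $n$ satisfies $n+2D>G-3$. Combining the two inequalities gives $D>G/4-2-1440\ln G$ on the event $\{N=n\}$. On that event the right side of (4) is $\mathcal O(\log G)$. □
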